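# A cubic law relating information gain to regret under free recombination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinite asexual population, the information gained by natural selection is at most the population's regret, its growth shortfall against the best fixed composition in hindsight. McGee et al., who proved this, left recombining populations open. We treat infinite haploid populations with unlinked loci, no mutation, and an initial state of linkage equilibrium. The number of loci, the initial allele frequencies, epistasis and environmental change are unrestricted. Regret is measured against a lineage that may change genotype at each meiosis. With $n$ meioses and regret $R$, information gain is at most $R+5n(R+2)^2$, which for $n=0$ implies the asexual theorem. The largest possible gain is asymptotic to $nR^2/16$ when $R\to\infty$ and $\log R\ll n\ll R$. It is of order $R^3\log(e+n/R)$ when $R$ is large and $R\le n\le e^R$. For Wright–Fisher populations without mutation, we obtain bounds independent of population size on the information in the expected composition. These cover whole genotypes in asexual populations and allele frequencies in sexual ones.

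natural selection | information theory | regret | recombination | substitution load

> **Significance.** Without sex, each bit that selection writes into a population costs at least a bit of forgone growth. How far sex relaxes this limit has been disputed. For an infinite, freely recombining population drawing on standing variation in linkage equilibrium, we determine the limit over a wide range of time scales. When meioses are plentiful, the least cost of a given amount of information is its cube root, up to a logarithm. Neither a larger genome nor rarer alleles can improve on this.

Kimura observed that the information gained in an allele substitution equals the load paid for it (1), and Worden developed this observation into a speed limit for evolution (2). McGee, Kosterlitz, Kaznatcheev, Kerr and Bergstrom recently recast the relationship in terms of learning theory (3). Their Theorem 4 states that, for an infinite asexual population with any initial composition and any sequence of environments,

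$$I^T:=D(p^T\|p^0)\le \tilde R^T. \tag{1}$$

Here $D$ is Kullback–Leibler divergence, and the hindsight regret $\tilde R^T$ is the log growth of the best fixed composition minus that of the population. They identify the extension to recombining populations as future work.

Sex is known to change the accounting. Under threshold selection, one death can advance many substitutions (4–6). MacKay estimated that truncation selection on an additive trait with $m$ loci gains on the order of $\sqrt m$ bits per generation (7). Worden argued that a linear limit on phenotypic information survives sex, though he notes that the argument is not rigorous, and he rejects MacKay's additive model (2, 8). Watkins studied the information that selective breeding can maintain against mutation (9).

The rigorous results closest to ours answer different questions. Hledík, Barton and Tkačik bound information by population size times a cost of selection (10). Their bound allows recombination and mutation, but it diverges for infinite populations. Chastain et al. obtain regret guarantees at individual loci under weak selection (11). Caputo and Sinclair study the decay of relative entropy under recombination without selection (12). We know of no published analogue of Eq. 1 for sexual populations that holds uniformly in genome size, initial frequencies and fitness.

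We give one for unlinked loci that start in linkage equilibrium. We first identify the appropriate form of regret and prove a bound that contains Eq. 1. We then determine the maximal information gain, with its exact leading constant under strong selection. Finally, we consider drift. All proofs are in the Appendix.

## Selection with Meiosis as a Learning Process

A haploid genotype $g$ has $m$ loci, each with finitely many alleles. The population is infinite, there is no mutation, and the initial composition is a product $p^0=\pi=\prod_l\pi_l$ of positive allele frequencies.

In generation $t$, selection multiplies the frequency of $g$ by $w^t(g)/\bar w^t$. The fitnesses $w^t(g)\ge0$ are arbitrary, provided that their population mean $\bar w^t$ is positive. This covers epistasis, frequency dependence and arbitrary environmental change.

Between selection steps, the population passes through $n$ meioses in all. At a meiosis, each offspring has two independent random parents and takes each locus from either one with probability $1/2$, independently across loci. The meioses divide the history into epochs $0,\dots,n$, some of which may contain no selection. The model of ref. 3 is the case $n=0$, $m=1$, which allows any initial composition.

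**Hindsight Regret Does Not Limit a Sexual Population.** Take two biallelic loci, a uniform start, and a meiosis between every two generations. Give fitness 1 to 00 and 11 for $s$ generations, and then to 01 and 10 for $s$ generations, all other fitnesses being 0. Mean fitness is $3/4$ in all but two generations. No fixed composition has geometric mean fitness above $1/2$. Thus $\tilde R^T\to-\infty$ as $s$ grows, while $I^T=\log2$.

**Switching Regret Is the Appropriate Benchmark.** A sexual line of descent can change genotype at each meiosis. Borrowing the idea of tracking the best expert (13), we give the comparator the same freedom. The *switching regret* is

$$\hat R^T:=\sum_{j=0}^n\rho_j,\qquad \rho_j:=\max_g\sum_{t\in\text{epoch }j}\log\frac{w^t(g)}{\bar w^t}.$$

It never exceeds the mismatch load of ref. 3. Without meiosis, $\hat R^T\le\tilde R^T$. If one genotype is fittest in every generation, then $\hat R^T=\tilde R^T$, and both equal the substitution load.

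Let $\mathcal I(n,R)$ be the supremum of $I^T$ over all genomes, initial allele frequencies and fitness sequences in this model with at most $n$ meioses and $\hat R^T\le R$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## Regret Bounds Information Gain Under Free Recombination

**Theorem 1** (Appendix B). *For all $n\ge0$ and $R\ge0$,*

$$\mathcal I(n,R)\le R+5n(R+2)^2.$$

At $n=0$ this gives $I^T\le\hat R^T\le\tilde R^T$, which is Eq. 1. For $n>0$ it bounds the information in whole genotypes, including all associations among loci.

## The Maximal Information Gain Is Cubic

When the regret per meiosis is large, and there are more than logarithmically many meioses, the limit can be found exactly to leading order.

**Theorem 2** (Appendices C and E). *For all $n,R\ge1$,*

$$\mathcal I(n,R)\le\bigl(1+C\min(n,R)^{-1/5}\bigr)\frac{nR^2}{16}.$$

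*If $R\to\infty$, $n/\log R\to\infty$ and $n/R\to0$, then $\mathcal I(n,R)\sim nR^2/16$.*

The extremal history explains the constant. Half of the regret raises many very rare alleles by a factor of about $e^{R/2}$, until each individual carries one of them. The other half goes to truncation selection, which raises the number carried to about $nR/8$. Each of these alleles contributes about $R/2$ units of information.

Once $n$ exceeds $R$, further meioses help only logarithmically.

**Theorem 3** (Appendices D and E). *If $R\ge C$ and $C\log R\le n\le e^R$, then $\mathcal I(n,R)$ lies between two absolute constant multiples of*

$$R^2\min\{\,n,\ R\log(e+n/R)\,\}.$$

The lower bounds in Theorems 2 and 3 come from histories in which one genotype is always fittest. They therefore hold for hindsight regret and substitution load as well.

For example, fix a positive bound on the average switching regret per generation, and allow a meiosis in every generation. The maximal information after $T$ generations is then of order $T^3$. Without sex it is of order $T$.

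## Finite Populations

Now consider a Wright–Fisher population of any size $N$, without mutation, whose founders have expected composition $\pi$. Offspring choose parents independently, in proportion to fitness. In $n$ prescribed generations each offspring has two parents, possibly the same individual, and recombines freely. Each such generation ends an epoch, and all other generations are clonal.

Fitnesses are positive. They may depend on the genotypes seen so far and on external randomness, so regret is random. Following ref. 10, we measure information in the expected final composition $\bar p^T$. Its marginal at locus $l$ is $\bar p^T_l$.

**Theorem 4** (Appendix F). *For every $N$:*

*(a) If $n=0$, then $D(\bar p^T\|\pi)\le \mathbb E\hat R^T\le\mathbb E\tilde R^T$.*

*(b) If $\hat R^T\le R$ almost surely, then $\sum_l D(\bar p^T_l\|\pi_l)\le(n+1)R(R+2)$.*

Part (a) shows that Eq. 1 survives drift with its constant unchanged. Neither part carries the factor $N$ of ref. 10, although that work bounds a larger, population-level quantity and allows mutation.

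## Discussion

Table 1 summarizes the results for infinite populations. Under free recombination, regret still limits information, but the one-for-one exchange becomes a cubic one.

**Table 1. Maximal information gain at switching regret $R$** (unlinked loci, initial linkage equilibrium, no mutation)

| Meioses | Information | Result |
|---|---|---|
| $n=0$ | at most $R$ | ref. 3; Theorem 1 |
| any $n$ | at most $R+5n(R+2)^2$ | Theorem 1 |
| $\log R\ll n\ll R$ | $(1+o(1))\,nR^2/16$ | Theorem 2 |
| $R\le n\le e^R$, $R$ large | of order $R^3\log(e+n/R)$ | Theorem 3 |

These results bear on the disagreement between MacKay and Worden. For the genotypic measure used here, no linear limit holds. However, the upper bounds require no additivity of fitness, and they show that the advantage of a large genome saturates at a level set by regret and time.

The extremal histories use exponentially rare alleles, so we do not suggest that natural populations approach them. We have not found the leading constant for $n\gg R$. Linked loci, mutation, and whole-genotype information in finite sexual populations are not covered.

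## Appendix

The proofs follow the ancestors of the final population, as in spine methods for branching processes (14, 15). They reveal genotypes one locus at a time, as in Marton's method for concentration (16).

We use the chain rule, data processing and Pinsker's inequality. We also use $\|\sqrt\mu-\sqrt\nu\|^2\le D(\mu\|\nu)$, with $\|\cdot\|$ the Euclidean norm. Ville's inequality is used in the following form: for distributions $p,\nu$ and $X\sim p$, the ratio $\nu(X_{\le l})/p(X_{\le l})$ exceeds $e^y$ for some $l$ with probability at most $e^{-y}$.

### A. Three lemmas

Let $p_j$ and $p'_j$ be the compositions at the start and end of epoch $j$. Then $p_0=\pi$, $p_{j+1}$ is the offspring law of $p'_j$, and pointwise

$$p'_j\le e^{\rho_j}p_j,\qquad \rho_j\ge0.$$

The upper bounds use nothing else. Let $\mathcal C(n,R)$ be the class of all $p'_n$ arising from such sequences with $\sum\rho_j\le R$, and put $R_j=\rho_0+\dots+\rho_j$. The class increases with $n$, since meiosis fixes $\pi$. If $p\in\mathcal C(n,R)$ and a distribution $q$ satisfies $q\le e^yp$, then $q\in\mathcal C(n,R+y)$.

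A mating is a triple $(X,Y,S)$ with $S\in\{\pm1\}^m$. Its offspring $Z$ has $Z_l=X_l$ if $S_l=1$ and $Z_l=Y_l$ otherwise. Let $U$ be the uniform law of $S$, and let $P_j=p'_j\otimes p'_j\otimes U$.

Define the ancestral laws backward from $q_n=p'_n$. Put

$$Q_j=\frac{q_{j+1}(Z)}{p_{j+1}(Z)}P_j,$$

and let $q_j$ be the law of $X$ under $Q_j$. By symmetry it is also the law of $Y$. Set $u_j=D(q_j\|p'_j)$ and $k_j=D(Q_j\|q_j\otimes q_j\otimes U)$.

**Lemma 1.** *We have $Q_j\le e^{R-R_j}P_j$, $q_j\in\mathcal C(j,R)$, and*

$$u_j+\sum_{i=j}^{n-1}(u_i+k_i)\le R-R_j.$$

*In particular, $D(q_0\|\pi)+\sum_{i<n}(u_i+k_i)\le R$.*

*Proof.* The first two claims follow by backward induction. Next,

$$2u_i+k_i=D(Q_i\|P_i)=D(q_{i+1}\|p_{i+1})\le u_{i+1}+\rho_{i+1}.$$

Sum over $i\ge j$ and use $u_n=0$. Finally, $D(q_0\|\pi)\le u_0+\rho_0$. ∎

**Lemma 2.** *For $p\in\mathcal C(n,R)$ there is one distribution $\nu$ such that, for every $l$ and $x$,*

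$$p(x_{\le l})\le e^R\pi_l(x_l)\,\nu(x_{<l}).$$

*Proof.* We maintain the stronger inequality $p(x)\le e^{r}\pi_l(x_l)\nu(x_{-l})$ for all $l$. Here $r$ is the regret so far and $x_{-l}$ omits locus $l$. Initially $\nu=\pi$, and selection only increases $r$.

At a meiosis, replace $\nu$ by the offspring law $\nu^+$ of independent parents $X\sim\nu$ and $Y\sim p$. By the symmetry of the parents, the offspring law of $p$ is unchanged by conditioning on $S_l=1$. Under that conditioning, $Z_l=X_l$, and $Z_{-l}$ depends only on $(X_{-l},Y,S_{-l})$. Applying the inductive inequality to $X$ bounds this law by $e^r\pi_l(x_l)\nu^+(x_{-l})$. Summing over loci beyond $l$ gives the lemma. ∎

For a nondecreasing $\phi$ with $\phi(0)=0$, define

$$\psi_\phi(r)=\int_1^r\phi(\log x)\,dx,\qquad d_\phi(\mu)=\sum_a\pi_l(a)\,\psi_\phi\!\left(\frac{\mu(a)}{\pi_l(a)}\right),\qquad F_\phi(q)=\mathbb E_q\sum_l d_\phi(q^{[l]}).$$

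Here $\mu$ is a law on the alleles at locus $l$, and $q^{[l]}=q(X_l\in\cdot\mid X_{<l})$. Each $d_\phi$ is convex and nonnegative. The choice $\phi(s)=s$ gives $\psi_{\rm id}(r)=r\log r-r+1$ and $F_{\rm id}(q)=D(q\|\pi)$.

Let $Q$ be any law on matings, with parental laws $q,\tilde q$ and offspring law $q^+$. Put $k=D(Q\|q\otimes\tilde q\otimes U)$. Let $\mathcal F_l$ be generated by $(X,Y,S)_{<l}$. Write $\alpha_l,\tilde\alpha_l,\gamma_l$ for the laws of $X_l,Y_l,Z_l$ given $\mathcal F_l$, and set

$$\mu_l=\frac{\alpha_l+\tilde\alpha_l}2,\qquad f_l(a)=\phi\!\left(\log\frac{\mu_l(a)}{\pi_l(a)}\right),\qquad \delta_l=\frac{f_l(X_l)-f_l(Y_l)}2,\qquad G_\phi(Q)=\mathbb E_Q\sum_l d_\phi(\mu_l).$$

Take $f_l=0$ on prefixes of $Q$-probability zero.

**Lemma 3.** *Suppose that $\phi$ is also bounded and $b$-Lipschitz. Then:*

*(a) $G_\phi(Q)\le\frac12\bigl(F_\phi(q)+F_\phi(\tilde q)\bigr)+bk/2$.*

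*(b) $F_\phi(q^+)\le G_\phi(Q)+bk+\mathbb E_Q\sum_lS_l\delta_l$.*

*(c) For $\mathcal F_l$-measurable indicators $\chi_l$, we have $\mathbb E_Q\sum_l\chi_lS_l\delta_l\le\bigl(2k\,\mathbb E_Q\sum_l\chi_l\delta_l^2\bigr)^{1/2}$.*

*(d) $\mathbb E_Q[\delta_l^2\mid\mathcal F_l]\le\sum_a\mu_l(a)f_l(a)^2$. If $\phi\ge0$, the right side may be halved.*

*Proof.* Let $\kappa_l$ be the expected divergence from a fair sign of the law of $S_l$ given $(\mathcal F_l,X_l,Y_l)$. The chain rule gives

$$k\ge\sum_l\left[\mathbb E D(\alpha_l\|q^{[l]})+\mathbb E D(\tilde\alpha_l\|\tilde q^{[l]})+\kappa_l\right].$$

The function $bD(\cdot\|\pi_l)-d_\phi$ is convex, because $bs-\phi(s)$ is nondecreasing. Jensen's inequality, conditional on $X_{<l}$, therefore gives

$$\mathbb E d_\phi(\alpha_l)\le\mathbb E d_\phi(q^{[l]})+b\,\mathbb E D(\alpha_l\|q^{[l]}).$$

The same holds for $Y$, and convexity of $d_\phi$ proves (a).

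The tangent inequality at $\mu_l$ for the same convex function gives

$$d_\phi(\gamma_l)\le d_\phi(\mu_l)+\sum_af_l(a)\bigl(\gamma_l(a)-\mu_l(a)\bigr)+bD(\gamma_l\|\mu_l).$$

The middle term is $\mathbb E[S_l\delta_l\mid\mathcal F_l]$. A fair sign would give $Z_l$ the law $\mu_l$, so $\mathbb ED(\gamma_l\|\mu_l)\le\kappa_l$. Since $Z_{<l}$ is $\mathcal F_l$-measurable, Jensen's inequality gives $F_\phi(q^+)\le\mathbb E\sum_l d_\phi(\gamma_l)$. This proves (b).

For (c), put $\theta_l=\mathbb E[S_l\mid\mathcal F_l,X_l,Y_l]$. Pinsker's inequality gives $\mathbb E\theta_l^2\le2\kappa_l$, and Cauchy–Schwarz completes the bound. For (d), use $(x-y)^2\le2(x^2+y^2)$, or $(x-y)^2\le x^2+y^2$ when $x,y\ge0$. ∎

### B. Proof of Theorem 1

Let $\phi_*(s)=\max(-1,\min(s,1))$. Write $\psi_*,d_*,G_*$ for the associated quantities, and $H=F_{\phi_*}$. We need

$$r\phi_*(\log r)^2\le3\psi_*(r),\qquad \psi_*(r)\le\psi_{\rm id}(r)\le\max(3,\log r)\,\psi_*(r).\tag{2}$$

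The first inequality follows from the identity

$$r\phi(\log r)^2=\int_1^r(\phi^2+2\phi\phi')(\log x)\,dx.\tag{3}$$

The others follow by comparing integrands when $r\ge1/e$. For $r<1/e$, note that $0\le\psi_{\rm id}-\psi_*\le1/e$ and $\psi_*\ge1-2/e$.

Lemma 3 and Eq. 2 give

$$H(q_{j+1})\le H(q_j)+\tfrac32k_j+\sqrt{6k_j\bigl(H(q_j)+k_j/2\bigr)}\le\Bigl(\sqrt{H(q_j)}+2\sqrt{k_j}\Bigr)^2.$$

Since $H(q_0)\le D(q_0\|\pi)$, Lemma 1 and Cauchy–Schwarz yield

$$H(p)\le(4n+1)R\qquad\text{for all }p\in\mathcal C(n,R).\tag{4}$$

This bound can be restarted partway along the genome. Let $\tau\in\{1,\dots,m+1,\infty\}$ be such that $\{\tau=l\}$ is determined by $X_{<l}$, and let $\varepsilon=p(\tau<\infty)$. The law $p(\cdot\mid\tau<\infty)$ lies in $\mathcal C(n,R+\log(1/\varepsilon))$ and has the same conditional laws as $p$ at loci $l\ge\tau$. Hence

$$\mathbb E_p\sum_{l\ge\tau}d_*(p^{[l]})\le(4n+1)\,\varepsilon\bigl(R+\log(1/\varepsilon)\bigr).\tag{5}$$

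Take $\nu$ from Lemma 2 and put $W_l=\max_{i\le l}\log[\nu(X_{<i})/p(X_{<i})]\ge0$. Then $p^{[l]}\le e^{R+W_l}\pi_l$.

Apply Eq. 5 to the first $l$ with $W_l>z$. Ville's inequality gives $\varepsilon\le e^{-z}$, so $\varepsilon(R+\log(1/\varepsilon))\le e^{-z}(R+z+1)$. Integrating over $z\ge y\ge0$ gives

$$\mathbb E_p\sum_l(W_l-y)_+\,d_*(p^{[l]})\le(4n+1)e^{-y}(R+y+2).\tag{6}$$

Together with Eq. 2, this yields

$$D(p\|\pi)\le(R+y+3)H(p)+(4n+1)e^{-y}(R+y+2).\tag{7}$$

With $y=0$ and Eq. 4, the right side is at most $(4n+1)(R+2)^2$. This proves the theorem for $n\ge1$. For $n=0$, the inequality $p\le e^R\pi$ gives $D(p\|\pi)\le R$ directly. ∎

### C. The upper bound in Theorem 2

We construct a potential that rises by about $1/4$ per meiosis. Put $\eta=\min(n,R)^{-1/5}$ and $\Delta=\eta R\ge1$, and define

$$\lambda_j=R+5\Delta-\sum_{i=j}^{n-1}k_i,\qquad \phi_j(s)=\frac{\min(s_+/\Delta,\,1)}{\max(\lambda_j-s,\,\Delta)}.$$

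Lemma 1 gives $\lambda_j\ge R_j+5\Delta$. Each $\phi_j$ is nondecreasing and $b$-Lipschitz with $b=2/\Delta^2$. For $s\ge0$ we have $0\le\phi_{j+1}\le\phi_j\le\phi_*/\Delta$. Write $\psi_j,F_j,G_j$ for the associated quantities.

**One meiosis.** For $s\le\lambda_j-\Delta$ we have $\phi_j-\phi_{j+1}\ge k_j\phi_{j+1}^2$. So, by Eq. 3, whenever $\log r\le\lambda_j-\Delta$,

$$\psi_{j+1}(r)+k_j\,r\phi_{j+1}(\log r)^2\le\psi_j(r)+4k_j\Delta^{-3}\psi_*(r).\tag{8}$$

Apply Lemma 3 to $Q_j$ with $\phi_{j+1}$. Call an allele *high* if $\log(\mu_l(a)/\pi_l(a))>\lambda_j-\Delta$. Let $B_j$ be the expected $\mu_l$-mass of high alleles, summed over loci. Let $A_j$ be the expected sum of $\mu_l(a)f_l(a)^2$ over all loci and all other alleles. Parts (c) and (d) give

$$\mathbb E\sum_lS_l\delta_l\le\sqrt{k_j(A_j+B_j/\Delta^2)}\le\tfrac14+k_jA_j+\sqrt{k_jB_j}/\Delta.$$

By Eq. 8, and by $\psi_{j+1}\le\psi_j$ for high alleles,

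$$G_{j+1}(Q_j)+k_jA_j\le G_j(Q_j)+4k_j\Delta^{-3}G_*(Q_j).$$

Lemma 3(a) and Eq. 4 give $G_*(Q_j)\le CnR$. Parts (a) and (b) therefore imply

$$F_{j+1}(q_{j+1})\le F_j(q_j)+\tfrac14+\tfrac32bk_j+CnRk_j\Delta^{-3}+\sqrt{k_jB_j}/\Delta.\tag{9}$$

**High alleles are scarce.** Fix $j$. Put $s_0=R_j+2\Delta$ and $\phi_\sharp(s)=\min((s-s_0)_+,1)$. Then:

- $\psi_\sharp\le\psi_*$;
- $\psi_\sharp(r)\le r\mathbf 1\{\log r>s_0\}$;
- $\psi_\sharp(r)\ge r/2$ when $\log r\ge s_0+2$.

Since $\lambda_j-\Delta\ge s_0+2$, Lemma 3(a) gives $B_j\le2F_\sharp(q_j)+k_j$.

Under $q_j$, let $\sigma$ be the first locus with $q_j^{[l]}(X_l)>e^{s_0}\pi_l(X_l)$, and let $\varepsilon_j=q_j(\sigma<\infty)$. Loci $l\le\sigma$ contribute at most $\varepsilon_j$ to $F_\sharp(q_j)$. By Eq. 5 with $\tau=\sigma+1$, the later loci contribute at most $(4n+1)(\varepsilon_jR+1)$.

Lemma 2, applied to $p'_j\in\mathcal C(j,R_j)$, gives

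$$\frac{q_j^{[l]}(X_l)}{\pi_l(X_l)}\le e^{R_j}\,\frac{q_j(X_{\le l})}{p'_j(X_{\le l})}\,\frac{\nu(X_{<l})}{q_j(X_{<l})}.$$

If $\sigma<\infty$, one of the last two factors exceeds $e^\Delta$ at some locus. For the second factor, this has $q_j$-probability at most $e^{-\Delta}$. For the first, it has $p'_j$-probability at most $e^{-\Delta}$. By data processing, it then has $q_j$-probability at most $(u_j+\log2)/\Delta$. Thus $\varepsilon_j\le(u_j+2)/\Delta$, and Lemma 1 gives

$$\sum_jB_j\le Cn(R+n)/\eta.$$

**Summation.** By Cauchy–Schwarz,

$$\sum_j\sqrt{k_jB_j}/\Delta\le Cn\eta^{-3/2}\sqrt{1/n+1/R}\le Cn\eta.$$

Also $F_0(q_0)\le bR\le2\eta^3$ and $nR^2/\Delta^3\le n\eta^2$. Summing Eq. 9 gives $F_n(p'_n)\le(1+C\eta)\,n/4$.

For every $s\ge0$,

$$s\le\tfrac14\lambda_n^2\phi_n(s)+\bigl(\Delta+(s-R)_+\bigr)\phi_*(s).$$

For $s\le\Delta$, the second term suffices. For $\Delta\le s\le\lambda_n-\Delta$, use $s(\lambda_n-s)\le\lambda_n^2/4$. For larger $s$, use $\lambda_n^2/(4\Delta)\ge\lambda_n-\Delta\ge R$.

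Integrate this inequality, using Eq. 2 for $r<1$, and apply Eqs. 4 and 6:

$$D(p'_n\|\pi)\le\tfrac14\lambda_n^2F_n(p'_n)+(4n+1)\bigl[(\Delta+3)R+R+2\bigr]\le(1+C\eta)\frac{nR^2}{16}.\qquad∎$$

### D. The upper bound in Theorem 3

Theorem 1 covers $n\le R$. For the remaining range, fix $n\ge2$ and write $\Lambda(R)=\log(e+n/R)$.

Call an index $j\in\{1,\dots,n\}$ *quiet* if $\rho_j+\dots+\rho_i\le(i-j+1)/2$ for all $i$ with $j\le i\le n$. At most $2R$ indices are not quiet. To see this, take a violating interval starting at the first such index, and repeat beyond its end. These disjoint intervals cover all such indices and have total length at most $2R$.

**Lemma 4.** *Suppose that $\mathbb E_{p_j}e^{yg_j}\le e^{y^2/2}$ for all real $y$ and each $j$. Then*

$$\sum_{j\ \mathrm{quiet}}\mathbb E_{q_j}g_j\le CR\sqrt{\Lambda(R)}.$$

*Proof.* For a signed measure $\omega$ supported within the support of $p_{i+1}$, let $\Pi_i\omega$ be the $X$-marginal of $(\omega/p_{i+1})(Z)\,P_i$. This map is linear, with $\Pi_ip_{i+1}=p'_i$ and $\Pi_iq_{i+1}=q_i$. Hence

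$$q_j-p_j=\sum_{i=j}^n\Pi_j\cdots\Pi_{i-1}(p'_i-p_i).$$

Let $J_{ij}$ be the integral of $g_j$ against the $i$th term, and put $d=i-j$. The hypothesis gives $\mathbb E_{p_j}g_j=0$ and $\mathbb E_{p_j}g_j^2\le1$. In particular, $\mathbb E_{q_j}g_j=\sum_iJ_{ij}$. We bound $J_{ij}$ in two ways.

First, let $\omega$ have total mass zero. The projections of $(\omega/p_{i+1})(Z)$ onto functions of $X$ and of $Y$ are orthogonal in $L^2(P_i)$ and have equal norms. Therefore

$$\sum\frac{(\Pi_i\omega)^2}{p_i}\le\frac{e^{\rho_i}}2\sum\frac{\omega^2}{p_{i+1}}.$$

Also $\sum(p'_i-p_i)^2/p_i\le e^{\rho_i}-1\le\rho_ie^{\rho_i}$. For quiet $j$, Cauchy–Schwarz now gives

$$|J_{ij}|\le C\vartheta^{d}\sqrt{\rho_i},\qquad \vartheta=(\sqrt e/2)^{1/2}<1.\tag{10}$$

Second, let $0<\rho_i<1$. We can write $p'_i-p_i=(e^{\rho_i}-1)(p_i-\tilde p_i)$, where

$$\tilde p_i=\frac{p_i-e^{-\rho_i}p'_i}{1-e^{-\rho_i}}$$

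is a distribution with $\tilde p_i\le2p_i/\rho_i$. As in Lemma 1, every distribution $\omega$ satisfies $D(\Pi_s\omega\|p_s)\le\frac12D(\omega\|p_{s+1})+\rho_s$. So the images of both $p_i$ and $\tilde p_i$ under $\Pi_j\cdots\Pi_{i-1}$ have divergence from $p_j$ at most

$$2^{-d}\log(2/\rho_i)+\bar\rho_j,\qquad \bar\rho_j=\sum_{s\ge j}2^{-(s-j)}\rho_s.$$

The entropy inequality $y\,\mathbb E_\omega g_j\le D(\omega\|p_j)+y^2/2$ gives $|\mathbb E_\omega g_j|\le\sqrt{2D(\omega\|p_j)}$. Hence

$$|J_{ij}|\le C\rho_i\left(2^{-d/2}\sqrt{\log(2/\rho_i)}+\sqrt{\bar\rho_j}\right).\tag{11}$$

Combine Eqs. 10 and 11 using $\min(x+y,z)\le x+\sqrt{yz}$ and $\rho_i^{3/4}\bar\rho_j^{1/4}\le\rho_i+\bar\rho_j$. The result is

$$|J_{ij}|\le C\vartheta^{d/2}\left(\rho_i\sqrt{\log(e+1/\rho_i)}+\bar\rho_j\right).$$

For $\rho_i\ge1$ this follows from Eq. 10 alone, and $J_{ij}=0$ when $\rho_i=0$.

Now sum over $i$ and $j$. We have $\sum_j\bar\rho_j\le2R$. The function $x\sqrt{\log(e+1/x)}$ is increasing, so splitting at $\rho_i=R/n$ gives

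$$\sum_{i=1}^n\rho_i\sqrt{\log(e+1/\rho_i)}\le2R\sqrt{\Lambda(R)}.\qquad∎$$

Let $H^*(R)$ be the supremum of $H$ over $\mathcal C(n,R)$. Assume $R\ge\log n$, and put $h=H^*(3R)+R$. Apply Lemma 3 to $Q_j$ with $\phi_*$, and write $V=\sum_l\delta_l^2$.

**The tail of $V$.** Let $\hat Q$ be $Q_j$ conditioned on an event of probability $\varepsilon>0$. Put $R'=R+\log(1/\varepsilon)$, and let $\hat\mu_l$ be the version of $\mu_l$ for $\hat Q$. The functions $f_l$ remain those of $Q_j$.

By Lemma 1, the parental laws of $\hat Q$ lie in $\mathcal C(n,R')$. Its value of $k$ is at most $D(\hat Q\|P_j)\le R'$. So $G_*(\hat Q)\le H^*(R')+R'$.

The functions $\psi_*(r)$ and $(\sqrt r-1)^2$ are within constant factors of each other. Indeed, both are continuous, vanish only at 1 and quadratically there, and grow linearly. Using $|f_l|\le1$, Eq. 2 and the triangle inequality,

$$\|f_l\sqrt{\hat\mu_l}\|\le\|f_l\sqrt{\mu_l}\|+\|\sqrt{\hat\mu_l}-\sqrt{\mu_l}\|\le C\left(\|\sqrt{\hat\mu_l}-\sqrt{\pi_l}\|+\|\sqrt{\hat\mu_l}-\sqrt{\mu_l}\|\right).$$

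Thus $\mathbb E_{\hat Q}[\delta_l^2\mid\mathcal F_l]\le C\bigl(d_*(\hat\mu_l)+D(\hat\mu_l\|\mu_l)\bigr)$. The chain rule and data processing give

$$\mathbb E_{\hat Q}\sum_lD(\hat\mu_l\|\mu_l)\le D(\hat Q\|Q_j)=\log(1/\varepsilon).$$

Consequently

$$\mathbb E_{\hat Q}V\le C\bigl(H^*(R')+R'\bigr).\tag{12}$$

Take the event to be $\{V>K\}$, where $K$ is a sufficiently large constant multiple of $h$. If $\varepsilon\ge n^{-2}$, then $R'\le3R$ and Eq. 12 is contradicted. So $\varepsilon<n^{-2}$, and Eqs. 4 and 12 give

$$\mathbb E_{Q_j}[V;\,V>K]\le CR/n.$$

**Summation.** Split $\sum_lS_l\delta_l=\xi_j+\xi'_j$, where $\xi_j$ keeps the terms with $\sum_{i<l}\delta_i^2\le K$. Lemma 3(c) gives $\mathbb E_{Q_j}\xi'_j\le C\sqrt{k_jR/n}$. These terms sum to at most $CR$.

The squared coefficients in $\xi_j$ sum to at most $K+1$. Under $P_j$, given $(X,Y)$, the signs are fair and the coefficients are predictable. Therefore $\mathbb E_{P_j}e^{y\xi_j}\le e^{y^2(K+1)/2}$.

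By Jensen's inequality, $g_{j+1}(z)=\mathbb E_{P_j}[\xi_j\mid Z=z]/\sqrt{K+1}$ satisfies the hypothesis of Lemma 4. Since $Q_j/P_j$ depends only on $Z$,

$$\mathbb E_{Q_j}\xi_j=\sqrt{K+1}\;\mathbb E_{q_{j+1}}g_{j+1}.$$

Lemma 4 handles the indices with $j+1$ quiet. For the other indices, at most $2R$ in number, Lemma 3(c) gives $\mathbb E_{Q_j}\xi_j\le\sqrt{2k_j(K+1)}$. Their total is at most $2R\sqrt{K+1}$.

Summing Lemma 3(a,b) over $j$ and taking the supremum, we obtain

$$H^*(R)\le CR\sqrt{\Lambda(R)\bigl(H^*(3R)+R\bigr)}\qquad(R\ge\log n).$$

Let $\Gamma=\sup_{R\ge\log n}H^*(R)/(R^2\Lambda(R))$, which is finite by Eq. 4. The last inequality gives $\Gamma\le C\sqrt{\Gamma+1}$, so $\Gamma\le C$. Finally, Eq. 7 with $y=\log n$ gives $\mathcal I(n,R)\le CR^3\Lambda(R)$ for $R\le n\le e^R$ and $R$ large. ∎

### E. The lower bounds in Theorems 2 and 3

Both constructions use the classical mechanism of truncation selection (4–7), started from very rare alleles.

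Take $m=\lceil4R^6\rceil$ biallelic loci, each with a favored allele at frequency $e^{-A}/m$, where $A\ge1$. The *count* of a genotype is its number of favored alleles. Each epoch has at most one selection step. Its fitness is a nondecreasing function of the count, with maximum 1. The all-favored genotype is thus always fittest, and a step costs minus the log of the surviving fraction.

The population remains exchangeable across loci, and its mean count $M$ never decreases. Since $\pi$ is a product, $I^T$ is at least the sum of the divergences at single loci. For $M\ge1$ this gives

$$I^T\ge M(A+\log M-1)\ge M(A-1).\tag{13}$$

We also need a binomial estimate. For $x\ge0$ with $x+2<\sqrt s$,

$$\Pr\left[\mathrm{Bin}(2s,\tfrac12)\ge s+x\sqrt s\right]\ge\frac12\exp\left(-\frac{(x+2)^2}{1-(x+2)/\sqrt s}\right).\tag{14}$$

Indeed, for $0\le i<s$ the probability of the value $s+i$ is at least

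$$\frac1{2\sqrt s}\prod_{r=1}^i\frac{s-r+1}{s+r}\ge\frac{e^{-i^2/(s-i)}}{2\sqrt s},$$

and at least $\sqrt s$ integers $i$ lie in $[x\sqrt s,(x+2)\sqrt s]$.

**Raising a threshold.** In epoch 0, keep the individuals with count at least 1. This costs at most $A+\log2$.

Suppose that every parent has count at least $s$, with $s^2\le m/2$. Choose $s$ favored loci at random from each parent. By exchangeability these are independent uniform $s$-subsets, so they are disjoint with probability at least $1/2$. On that event, the offspring count dominates $\mathrm{Bin}(2s,\frac12)$.

One meiosis and one selection step can therefore double the threshold at cost at most $(2s+1)\log2$. Doubling from 1 to a power of two $s_1$ costs at most $3s_1$ in all.

**Theorem 2.** Fix $\beta\in(0,1/2)$. Put $A=(\frac12-\beta)R$, $k=R/(2n)\to\infty$ and $x=(1-\beta)\sqrt k$. Double the threshold until it reaches $k\sqrt n$. This costs $o(R)$ and uses $O(\log R)=o(n)$ meioses.

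After each remaining meiosis, raise the threshold from $s$ to $\lceil s+x\sqrt s\rceil$. Since $x/\sqrt s\le n^{-1/4}\to0$, Eq. 14 bounds the cost of each step by $(1+o(1))x^2\le k$. The total regret is therefore eventually below $R$.

Each step increases $\sqrt s$ by $(1+o(1))x/2$. The final threshold is thus $(1+o(1))(1-\beta)^2nR/8$, and $s^2\le m/2$ holds throughout. By Eq. 13,

$$I^T\ge(1+o(1))(1-\beta)^2(1-2\beta)\frac{nR^2}{16}.$$

Letting $\beta\to0$ completes the proof of Theorem 2. ∎

**Theorem 3.** Suppose first that $C_0R\le n\le e^{c_0R}$, where $C_0$ is a large constant, $c_0$ is a small one, and $R$ is large. Put $A=R/2$. Double the threshold until it reaches $130+4\log n$, at cost at most $R/8$.

Meiosis preserves $M$ and takes the variance $v$ of the count to at most $v/2+M/2$. After $\lceil2\log_2m\rceil$ further meioses without selection, we therefore have $v\le2M$. So far we have used $O(\log R)\le n/2$ meioses.

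After each of the next $\lfloor n/2\rfloor$ meioses, remove the fraction $\eta=R/(4n)$ with the lowest counts, breaking ties at random. Stop if $M$ reaches $R^3$. These steps cost at most $R/4$, so the total regret is below $R$. The bound $v\le4M$ persists, because removal multiplies the variance by at most $1/(1-\eta)$.

While $M<R^3$, two parents share a favored allele with probability at most $M^2/m\le1/4$. By Chebyshev's inequality, each parent has count below $M/2$ with probability at most $16/M\le1/8$. So, with probability at least $1/2$, the parents differ at $2s$ or more loci, where $s=\lfloor M/2\rfloor$.

Define $x$ by $2(x+2)^2=\log(1/(2\eta))$. Then $x\ge c\sqrt{\log(n/R)}$ and $x+2\le\sqrt s/2$. For such parents, Eq. 14 shows that the first $2s$ differing loci transmit at most $s-x\sqrt s$ favored alleles with probability at least $\eta$. Thin this event with an independent coin so that its probability is exactly $\eta$. For all other parents, use a coin of probability $\eta$ alone.

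The resulting event is independent of the parents. Given this event, the mean offspring count is at most $M-x\sqrt s/2$. The fraction actually removed has a mean no larger than this, so selection raises $M$ by at least $\eta x\sqrt s/2$.

Thus $\sqrt M$ rises by at least $c\eta x$ per step. Whether or not we stop early, we end with $M\ge cR^2\log(n/R)$. Eq. 13 gives $I^T\ge cR^3\log(n/R)$.

Finally, Theorem 2 implies that there is a constant $C_1$ such that $\mathcal I(n,R)\ge nR^2/32$ whenever $R\ge C_1$ and $C_1\log R\le n\le R/C_1$. Monotonicity in $n$ fills the ranges $R/C_1\le n\le C_0R$ and $e^{c_0R}\le n\le e^R$, at the loss of a constant factor. ∎

### F. Proof of Theorem 4

Sample a final individual uniformly and trace its line of first parents. Let $\mathbb Q$ be the joint law of the population history and this line.

Define a reference law $\mathbb P$ as follows. Start the line at a uniform founder. In each generation, choose a uniform offspring to continue the line, and force its first parent to be the current member. Make all other choices as usual.

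If $g^t$ is the line's genotype in generation $t$, then

$$\frac{d\mathbb Q}{d\mathbb P}=\prod_t\frac{w^t(g^t)}{\bar w^t}\le e^{\hat R^T},$$

because $g^t$ is constant within epochs. Hence $D(\mathbb Q\|\mathbb P)\le\mathbb E\hat R^T$. If $n=0$, the line's genotype has law $\bar p^T$ under $\mathbb Q$ and law $\pi$ under $\mathbb P$. Data processing proves (a).

For (b), let $q_j$ be the $\mathbb Q$-law of the line's genotype in epoch $j$, with marginals $q_{j,l}$. Let $(X,Y,S)$ be the mating that ends that epoch, and let $k_j$ be the expected divergence from $U$ of the law of $S$ given $(X,Y)$. Under $\mathbb P$, the signs are uniform given everything earlier. The chain rule gives

$$D(q_0\|\pi)+\sum_jk_j\le R.$$

Swapping the parental labels and reversing the signs throughout one generation preserves the law of the history. So $X$ and $Y$ both have law $q_j$. Superadditivity of divergence from a product law, followed by data processing, gives

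$$\sum_lD(q_{j+1,l}\|q_{j,l})\le k_j,\qquad \sum_lD(q_{0,l}\|\pi_l)\le D(q_0\|\pi).$$

The triangle inequality and Cauchy–Schwarz then yield

$$\sum_l\left\|\sqrt{\bar p^T_l}-\sqrt{\pi_l}\right\|^2\le(n+1)R.$$

The sampled allele at locus $l$ descends along exactly one of $2^n$ sequences of parental labels. By the same symmetry, each sequence contributes equally to $\bar p^T_l(a)$. Let $\mathcal E$ be the event that the line's founder carries $a$ and that $S_l=1$ at all $n$ of its matings. Then

$$\bar p_l^T(a)=2^n\,\mathbb Q(\mathcal E)\le2^ne^R\,\mathbb P(\mathcal E)=e^R\pi_l(a).$$

To finish, we use the standard comparison $\psi_{\rm id}(r)\le\bigl(2+(\log r)_+\bigr)(\sqrt r-1)^2$. It follows from the identity

$$\psi_{\rm id}(r)=2(\sqrt r-1)^2+\int_0^{\log r}(\sqrt r-e^{s/2})^2\,ds.$$

Applying it with $r\le e^R$ proves (b). ∎
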